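# The Volume of Probabilistic Reachable Sets of Non-Expanding Stochastic Control Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how small a probabilistic reachable set can be when every eigenvalue of the symmetric part of the Jacobian has its own upper bound. We consider non-expanding systems with constant rate bounds, bounded diffusion, bounded inputs and a small initial set. At every time, and every confidence level of at least one half, we prove that there is a probabilistic reachable set whose volume is at most that required by the diagonal linear system with the same rates, up to a factor per axis that is polynomial in the dimension. The same holds for covering numbers at each scale. Neither the norm of the Jacobian nor its modulus of continuity enters the bound. Convex sets cannot achieve it, even in the plane. For stationary laws of time-invariant contracting systems, we prove an entropy version of the comparison with no loss at all.

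**Index Terms.** Reachability analysis, stochastic systems, $k$-contraction, metric entropy.

## I. Introduction

A probabilistic reachable set (PRS) contains the state of a noisy system with prescribed probability, whichever admissible initial state and input are used. Its size determines how conservative the resulting safety certificate is.

Jafarpour, Liu and Chen [1] construct a PRS by adding a ball to the reachable set of the noise-free system. The radius depends on the matrix measure, which is the largest eigenvalue of the symmetric part of the Jacobian. Up to constants, it is the radius that a linear system needs. Mean-square and comparison bounds appeared earlier in [2], [3]. Other work improves the constants [4], treats whole trajectories [5], and uses weighted or time-varying metrics [6], [7]. All of these results bound a distance between trajectories in terms of a single contraction rate.

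A single rate says little about volume. Suppose a linear system has one neutral direction and contracts all others at a large rate $K$. Its state then lies in a needle of width about $K^{-1/2}$, which fills a vanishing fraction of the ball. **Does every nonlinear system with the same eigenvalue bounds have an equally small PRS?** The contracting directions may now change arbitrarily quickly in space and time, and the needle may bend.

The classical use of the whole spectrum is the dimension estimate of Douady and Oesterlé [8], which has a version for random systems [9]. Like small-noise linearization [10], it works at scales where the flow is nearly linear. Eigenvalue bounds give no control of those scales. Nor can one simply apply singular value bounds at larger scales, since there is a $C^1$ map of a cube onto a square whose rank never exceeds one [11].

We give a positive answer in the following sense.

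1. For non-expanding systems with a small initial set, the linear system is the worst case for volume and for covering numbers, up to a factor per axis that is polynomial in the dimension (Theorem 2 and Proposition 1). This holds at every time and includes bounded inputs. Expansion at rate $c_1>0$ is allowed up to time $1/c_1$.
2. No convex set achieves this in general (Proposition 2). Hence no better radius or choice of ellipsoid in [1] can give the result.
3. Among time-invariant contracting systems with given rate and noise bounds, the linear system has exactly the largest stationary entropy (Theorem 3).

To our knowledge, the first result is the first bound of this kind that is uniform over the nonlinearity. Its proof tracks the information in a noisy observation of the state. Aishwarya and Li [12] showed that contracting flows decrease this information. We show that the decrease is fast whenever the law occupies more dimensions than there are slow directions. The step from flatness to dimension is in the spirit of Jones [13].

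For gradient systems with isotropic additive noise, the third result is the reverse logarithmic Sobolev inequality of Artstein-Avidan, Klartag, Schütt and Werner [14], [15]. We remove both restrictions.

Sections II and III set up the problem, and Section IV treats linear systems and convex sets. Section V contains the main estimate, which Section VI turns into a PRS. Section VII gives the entropy bounds. The lemmas are proved in the Appendix.

## II. Preliminaries

### A. Notations

Throughout, $n\ge2$, $\|\cdot\|$ is the Euclidean norm, and $C$ is a universal constant that may change from line to line. We write $\operatorname{sym}A=(A+A^{\mathsf T})/2$ and $\log_+=\max(\log,0)$. For random vectors we use the scalars
$$\operatorname{Cov}(X,X')=\mathbb E\langle X-\mathbb EX,X'\rangle,\qquad \operatorname{Var}X=\operatorname{Cov}(X,X).$$
Discrete entropy, differential entropy and mutual information are $H$, $h$ and $I$, with $h=-\infty$ when there is no density. An *$\varepsilon$-cell* is a cube $\varepsilon(z+[0,1)^n)$ with $z\in\mathbb Z^n$.

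### B. Matrix Measures of Higher Order

Let $\mu_k(A)$ be the sum of the $k$ largest eigenvalues of $\operatorname{sym}A$. Equivalently, $\mu_k(A)=\max\operatorname{tr}(PA)$ over orthogonal projections $P$ of rank $k$. Thus $\mu_1$ is the usual matrix measure, and $\mu_k$ is the quantity used in $k$-contraction theory [16].

Given $0<b_1\le\dots\le b_n$, we call a Lipschitz $C^1$ map $T:\mathbb R^n\to\mathbb R^n$ *$b$-monotone* if
$$\operatorname{tr}(P\,DT(x))\ge b_1+\dots+b_k$$
for all $x$, all $k$ and all such $P$. In particular, $\langle x-x',T(x)-T(x')\rangle\ge0$.

### C. Gaussian Observations

Let $X$ have a finite fourth moment and let $Z$ be an independent standard Gaussian vector. For a precision $\tau>0$, put $Y_\tau=\sqrt\tau X+Z$. Let $\hat X_\tau$ and $\Sigma_\tau$ be the conditional mean and covariance matrix of $X$ given $Y_\tau$. Define
$$J(\tau)=I(X;Y_\tau),\qquad m(\tau)=\tau\,\mathbb E\operatorname{tr}\Sigma_\tau .$$
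The number $m(\tau)$ measures the dimension of the law at length scale $\tau^{-1/2}$ [17]. We use the identities [18], [19]
$$J'(\tau)=\frac{m(\tau)}{2\tau},\qquad \frac{d}{d\tau}\mathbb E\operatorname{tr}\Sigma_\tau=-\mathbb E\operatorname{tr}\Sigma_\tau^2. \tag{1}$$
The first implies $J(\tau)\le\frac\tau2\operatorname{Var}X$. Since $\sqrt\tau(X-\hat X_\tau)=\mathbb E[Z|Y_\tau]-Z$, we also have
$$m(\tau)\le n,\qquad \tau^2\,\mathbb E\|X-\hat X_\tau\|^4\le16\,\mathbb E\|Z\|^4\le48n^2. \tag{2}$$

## III. Problem Statement

Consider
$$dX_s=f(X_s,u_s,s)\,ds+g_s(X_s)\,dW_s, \tag{3}$$
with $X_0=x_0\in\mathcal X_0$ and a deterministic piecewise continuous input $u_s\in\mathcal U$. The coefficients are measurable and satisfy the usual Lipschitz and linear growth conditions, and $f$ is $C^1$ in $x$. The constants in those conditions will not appear in any bound.

**Assumption 1.** There are constants $c_1\ge\dots\ge c_n$ and $\sigma>0$ such that, for all $x,u,s$:

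(i) $\mu_k(D_xf(x,u,s))\le c_1+\dots+c_k$ for $k=1,\dots,n$;

(ii) $g_s(x)g_s(x)^{\mathsf T}\preceq\sigma^2I_n$.

Condition (i) holds if the $i$-th largest eigenvalue of $\operatorname{sym}D_xf$ is at most $c_i$ for each $i$. When all $c_i$ are equal, Assumption 1 is the constant-rate case of the assumption in [1].

**Assumption 2.** There are a nominal input $u^*$ and $\rho\ge0$ such that $\|f(x,u,s)-f(x,u^*_s,s)\|\le\rho$ for all $x,u,s$.

**Definition 1 ([1]).** For $\delta\in(0,1)$, a Borel set $\mathcal R$ is a *$\delta$-PRS at time $t$* if $\mathbb P(X_t\in\mathcal R)\ge1-\delta$ for every admissible $x_0$ and $u$.

**Problem 1.** Find the least volume of a $\delta$-PRS, and the least number of $\varepsilon$-cells that form one, in the worst case over systems satisfying these assumptions.

For $t>0$ with $c_1t\le1$, put $L=\log(1/\delta)$ and
$$b_i=\frac2t-c_i,\qquad \ell_i=\frac{\rho}{b_i}+\sigma\sqrt{\frac{n+L}{b_i}},\qquad M(\varepsilon)=\prod_{i=1}^n\max\Big\{1,\frac{\ell_i}{\varepsilon}\Big\}. \tag{4}$$
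Then $b_1\ge1/t$ and $\ell_1\ge\dots\ge\ell_n$. Using $1-e^{-y}\ge y/(1+y)$ for $y\ge0$, one checks that
$$\int_0^te^{c_is}ds\ge\frac1{b_i},\qquad \int_0^te^{2c_is}ds\ge\frac1{2b_i}. \tag{5}$$
Both integrals are also at most $C/b_i$. So for a single initial state, the Euclidean form of [1, Proposition 2] is a ball of radius comparable to $\ell_1$. Our goal is to replace $\ell_1^n$ by $\ell_1\cdots\ell_n$.

## IV. Linear Benchmark and Limitations of Convex Sets

### A. Linear Benchmark

**Proposition 1.** *Let $c_1t\le1$ and $\delta\le\frac12$. Consider*
$$dX_s=(\operatorname{diag}(c_1,\dots,c_n)X_s+u_s)\,ds+\sigma\,dW_s,\qquad X_0=0,\quad\|u_s\|\le\rho. \tag{6}$$
*Every $\delta$-PRS of (6) at time $t$ has volume at least $(C\sqrt n)^{-n}\ell_1\cdots\ell_n$ and meets at least $(C\sqrt n)^{-n}M(\varepsilon)$ $\varepsilon$-cells.*

*Proof.* Draw a constant input uniformly from $[-\rho/\sqrt n,\rho/\sqrt n]^n$. The coordinates of $X_t$ are then $\alpha_i\eta_i+\beta_iZ_i$, with $\eta$ uniform on $[-1,1]^n$. By (5), $\alpha_i\ge\rho/(\sqrt n\,b_i)$ and $\beta_i\ge\sigma/\sqrt{2b_i}$. This law gives mass at most $\delta$ to the complement of the PRS $\mathcal R$.

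Replace $Z$ by $aZ$, where $a^2=1+L/(2n)$. The new law $\nu$ has relative entropy at most $L/4$ with respect to the old one. The variational formula for relative entropy gives
$$\nu(\mathcal R^c)\log(1+1/\delta)\le L/4+\log2,$$
so $\nu(\mathcal R)\ge0.1$.

Under $\nu$, the first $k$ coordinates have density at most
$$\prod_{i\le k}\frac1{\max\{\alpha_i,a\beta_i\}}\le\prod_{i\le k}\frac{3\sqrt n}{\ell_i}.$$
Hence the projection of $\mathcal R$ onto these coordinates has volume at least $0.1\prod_{i\le k}\ell_i/(3\sqrt n)$. Take $k=n$ for the first claim and $k=\#\{i:\ell_i>\varepsilon\}$ for the second. ∎

### B. Limitations of Convex Sets

For (6), a box has the right volume. For nonlinear systems, every convex set can be far too large.

**Proposition 2.** *There is $a_0>0$ such that the following holds for all large $K$. Some planar system without input, with $X_0=0$, $\sigma=1$ and $(c_1,c_2)=(0,-K)$, has no convex $\frac12$-PRS at time $1$ of area less than $a_0$.*

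For these systems $\ell_1\ell_2=O(K^{-1/2})$.

*Proof.* Take $g=I_2$ and
$$f(x,s)=\begin{cases}(0,\,-Kx_2),&s<1-1/K,\\ K(-2x_1,\,-2x_2+\cos x_1),&s\ge1-1/K.\end{cases}$$
Assumption 1 holds because $\operatorname{sym}D_xf\preceq-KI_2$ in the second phase.

As $K\to\infty$, $X_{1-1/K}$ tends in probability to $(\zeta,0)$ with $\zeta$ standard Gaussian. The second phase has length $1/K$ and Lipschitz constant at most $3K$, so by Grönwall's inequality its noise has a vanishing effect. The state at time $1$ therefore converges in law to
$$(e^{-2}\zeta,\varphi(\zeta)),\qquad \varphi(z)=\int_0^1e^{-2(1-r)}\cos(e^{-2r}z)\,dr.$$
The function $\varphi$ is analytic and $\varphi''(0)<0$. So the limit law gives zero mass to every line.

Suppose convex sets of probability at least $\frac12$ had area tending to zero along a sequence $K\to\infty$. They would lie in strips of width tending to zero, and by tightness these strips meet a fixed ball. A subsequence would converge to a line of limiting mass at least $\frac12$, a contradiction. ∎

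## V. Information Bound on the State

The example shows that the state need not be close to any plane globally. We therefore look for flatness locally, in its conditional law given an observation.

### A. Dissipation and Flatness

The first lemma says that a law on which $T$ dissipates little is thin in all but the slow directions.

**Lemma 1.** *Let $T$ be $b$-monotone. Let $X$ have a finite fourth moment and covariance eigenvalues $\lambda_1\ge\dots\ge\lambda_n$. Then, for every $j$,*
$$b_j\lambda_j^3\le48n^2\,\mathbb E\|X-\mathbb EX\|^4\,\operatorname{Cov}(X,T(X)).$$

### B. Scale-Averaged Information

Define the dissipation at precision $\tau$ by
$$\mathcal D(\tau)=\tau\,\mathbb E\langle X-\hat X_\tau,T(X)\rangle\ge0.$$
The dimension $m(\tau)$ is controlled by the dissipation at all coarser scales together. To obtain a closed inequality, we average each of $F=J,m,\mathcal D$ as
$$\overline F(\tau)=\int_0^1F(\theta\tau)\,\frac{d\theta}{2\sqrt\theta}.$$

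**Lemma 2.** *Let $T$ be $b$-monotone and let $X$ have a finite fourth moment. For all $\tau,\kappa>0$,*
$$\kappa\,\overline m(\tau)-\overline{\mathcal D}(\tau)\le\kappa\,S(\kappa),\qquad S(\kappa)=\sum_{j=1}^n\min\Big\{1,\,74\sqrt{n^5\kappa/b_j}\Big\}.$$

Here $S(\kappa)$ is a soft count of the directions slower than $\kappa$. Each direction counts at most one, which is what preserves the exponents in $M(\varepsilon)$.

The next lemma describes how information evolves. Its drift term is the one computed for deterministic flows in [12].

**Lemma 3.** *Let $dU_s=\beta_s\,ds+\Gamma_s\,dW_s$ on $[t_0,t]$, with $\Gamma$ bounded and $\mathbb E[\sup_s\|U_s\|^4+\int\|\beta_s\|^2ds]<\infty$. Let $Z$ be an independent standard Gaussian vector, and put $\hat U_s=\mathbb E[U_s|U_s+Z]$. Then*
$$I(U_t;U_t+Z)-I(U_{t_0};U_{t_0}+Z)\le\int_{t_0}^t\mathbb E\Big[\langle U_s-\hat U_s,\beta_s\rangle+\tfrac12\operatorname{tr}\Gamma_s\Gamma_s^{\mathsf T}\Big]ds.$$

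### C. Theoretical Analysis

We allow an extra drift, which will account both for inputs and for conditioning on rare events.

**Theorem 1.** *Let Assumption 1 hold with $c_1t\le1$, and let $\mathcal X_0$ lie in a ball of radius $e^{-c_1t}\ell_1$. Suppose that $X_0\in\mathcal X_0$, possibly random, that $\mathbb E\sup_{s\le t}\|X_s\|^4<\infty$, and that*
$$dX_s=\big(f(X_s,u_s^*,s)+\xi_s\big)ds+g_s(X_s)\,dW_s,$$
*where $\xi,v$ are adapted, $\|\xi_s\|\le\rho+\sigma\|v_s\|$ and $\mathbb E\int_0^t\|v_s\|^2ds\le2L$. Then, for every $\varepsilon>0$,*
$$H(\lfloor X_t/\varepsilon\rfloor)\le\log M(\varepsilon)+11\,n\log n+Cn. \tag{7}$$

*Proof.* We raise the precision of the observation during a final interval $[t_0,t]$. It must rise fast enough that little new noise enters, and slowly enough that the fast directions have time to contract.

*1) The schedule.* Put $\tau_i=1/(n\ell_i^2)$, and let $\tau_*$ be the point of $[\tau_1,\tau_n]$ nearest to $\varepsilon^{-2}$. Define
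$$\kappa(\tau)=2b_i(\tau/\tau_i)^{1/4}\qquad\text{for }\tau_{i-1}<\tau\le\tau_i,\quad 2\le i\le n.$$
Both $b_i$ and $b_i\ell_i$ are nondecreasing in $i$, hence so is $b_i\tau_i^{-1/4}$. Therefore
$$2b_1(\tau/\tau_1)^{1/4}\le\kappa(\tau)\le2b_j(\tau/\tau_j)^{1/4}\qquad\text{for }\tau_1<\tau\le\tau_j. \tag{8}$$

Let $\tau(s)$ solve $\dot\tau=2\kappa(\tau)\tau$ with $\tau(t)=\tau_*$, and let $t_0$ be the time at which it equals $\tau_1$. Since $ds=d\tau/(2\kappa\tau)$, the lower bound in (8) gives $t-t_0\le1/b_1\le t$. Integrating over each interval $(\tau_{i-1},\tau_i]$ gives
$$\rho\sqrt n\int_{t_0}^t\!\sqrt{\tau(s)}\,ds\le\sum_i\frac{\rho}{b_i\ell_i}\le n,\qquad \sigma^2\!\int_{t_0}^t\!\tau(s)\,ds\le\sum_i\frac{\sigma^2\tau_i}{3b_i}\le\frac1{3(n+L)}. \tag{9}$$
Below, a subscript $s$ on $J,m,\mathcal D$ refers to the law of $X_s$.

*2) The initial information.* Let $x_s$ be the noise-free trajectory from $X_0$ with input $u^*$, and put $V_s=\mathbb E\|X_s-x_s\|^2$. Itô's formula gives
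$$\dot V_s\le(2c_1+b_1)V_s+b_1^{-1}\mathbb E\|\xi_s\|^2+n\sigma^2.$$
Since $2c_1+b_1=4/t-b_1$, we get
$$V_s\le e^4\Big(\frac{2\rho^2}{b_1^2}+\frac{\sigma^2(4L+n)}{b_1}\Big)\le4e^4\ell_1^2.$$
The point $x_{t_0}$ lies in a fixed ball of radius $e^{-c_1(t-t_0)}\ell_1\le e\,\ell_1$. Thus $\operatorname{Var}X_{t_0}\le C\ell_1^2$, and so $\overline J_{t_0}(\tau_1)\le C$.

*3) The information balance.* The map $T_s(x)=2x/t-f(x,u_s^*,s)$ is $b$-monotone. For $\theta\in(0,1)$, the process $U_s=\sqrt{\theta\tau(s)}\,X_s$ has drift
$$(\kappa+2/t)\,U_s-\sqrt{\theta\tau}\,T_s(X_s)+\sqrt{\theta\tau}\,\xi_s .$$
Apply Lemma 3, use $m\le n$, and average over $\theta$. This gives
$$\overline J_t(\tau_*)-\overline J_{t_0}(\tau_1)\le\int_{t_0}^t\Big[\kappa\,\overline m_s(\tau)-\overline{\mathcal D}_s(\tau)+\frac{2n}t+\sqrt{n\tau\,\mathbb E\|\xi_s\|^2}+\frac{n\sigma^2\tau}2\Big]ds.$$
By (9) and Cauchy–Schwarz, the last three terms contribute at most $2n$, $n+\sqrt n$ and $1$. Lemma 2 then yields
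$$\overline J_t(\tau_*)\le Cn+\frac12\int_{\tau_1}^{\tau_*}S(\kappa(\tau))\,\frac{d\tau}{\tau}.$$

Consider the $j$-th summand of $S$. The range $\tau>\tau_j$ contributes at most $\frac12\log_+(\tau_*/\tau_j)$. By the upper bound in (8), the range $\tau\le\tau_j$ contributes at most
$$\frac12\int_0^\infty\min\{1,\,105\,n^{5/2}e^{-y/8}\}\,dy\le10\log n+C.$$
Hence
$$\overline J_t(\tau_*)\le\tfrac12\sum_j\log_+(\tau_*/\tau_j)+10\,n\log n+Cn.$$

*4) Passing to cells.* By (1) and (2), $0\le J'(\tau)\le n/(2\tau)$. This gives $J_t(\tau_*)\le\overline J_t(\tau_*)+n$. It also lets us pass from $\tau_*$ to $\varepsilon^{-2}$ when the two differ. In all cases,
$$J_t(\varepsilon^{-2})\le\tfrac12\sum_j\log_+(n\ell_j^2/\varepsilon^2)+10\,n\log n+Cn.$$
Finally, with $\Xi=\lfloor X_t/\varepsilon\rfloor$ and $Y=X_t/\varepsilon+Z$,
$$H(\Xi)\le J_t(\varepsilon^{-2})+H(\Xi-\lfloor Y\rfloor).$$
Each coordinate of $\Xi-\lfloor Y\rfloor$ is an integer with mean absolute value at most $2$. So the last entropy is at most $Cn$, and (7) follows. ∎

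## VI. Probabilistic Reachable Set

**Theorem 2.** *Let Assumptions 1 and 2 hold with $c_1t\le1$, and let $\delta\in(0,1)$. Suppose $\mathcal X_0$ lies in a ball of radius $e^{-c_1t}\ell_1$. For each $\varepsilon>0$, system (3) has a $\delta$-PRS at time $t$ that is a union of at most*
$$(Cn^{11})^n\prod_{i=1}^n\max\{1,\ell_i/\varepsilon\}$$
*$\varepsilon$-cells. In particular, it has a $\delta$-PRS of volume at most $(Cn^{11})^n\,\ell_1\cdots\ell_n$.*

*Proof.* Let $F$ be the right side of (7). Take an admissible pair $(x_0,u)$ and an event $B$, determined by $W$ on $[0,t]$, with $\mathbb P(B)\ge\delta$. The measure $\mathbb P(\cdot|B)$ has relative entropy at most $L$ with respect to $\mathbb P$. By Föllmer's theorem [20], under this measure
$$dW_s=v_s\,ds+d\tilde W_s,\qquad \mathbb E\int_0^t\|v_s\|^2ds\le2L,$$
with $v$ adapted and $\tilde W$ a Wiener process. Moments remain finite because the density is at most $1/\delta$.

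So the conditioned trajectory satisfies the hypotheses of Theorem 1, with
$$\xi_s=f(X_s,u_s,s)-f(X_s,u^*_s,s)+g_s(X_s)v_s.$$
So does any finite mixture of such trajectories, with the component chosen at time zero.

Let $\mathcal N\subset\ell^2(\mathbb Z^n)$ be the convex set of laws of $\lfloor X_t/\varepsilon\rfloor$ under these mixtures. By Jensen's inequality, $\|\nu\|_2^2\ge e^{-H(\nu)}\ge e^{-F}$ on $\mathcal N$. Let $\nu^*$ be the point of least norm in the closure of $\mathcal N$. It is nonnegative, its entries sum to at most one, and
$$\langle\nu^*,\nu\rangle\ge\|\nu^*\|_2^2\ge e^{-F}\qquad\text{for all }\nu\in\mathcal N. \tag{10}$$

Let $\mathcal R$ be the union of the cells with $\nu^*(z)\ge e^{-F}$. There are at most $e^F$ of them. Suppose $\mathbb P(X_t\notin\mathcal R)>\delta$ for some admissible $(x_0,u)$. Conditioning on that event gives $\nu\in\mathcal N$ with $\langle\nu^*,\nu\rangle<e^{-F}$, contradicting (10). Thus $\mathcal R$ is a $\delta$-PRS. For the volume, take $\varepsilon=\ell_n$. ∎

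*Tightness.* For $\delta\le\frac12$, Proposition 1 shows that the joint dependence on $c_1,\dots,c_n,t,\sigma,\rho,\delta$ and $\varepsilon$ is optimal, up to a factor $Cn^{12}$ per axis. In fixed dimension, the volume improves on that of the ball by a factor of order $\prod_i\ell_i/\ell_1$, which can be arbitrarily small. When all rates are comparable, the ball of [1] has better constants. We have not optimized the exponent $11$.

*Extensions.* A larger bounded initial set can be covered by balls of radius $e^{-c_1t}\ell_1$, which multiplies the bound by their number. If $c_1t>1$, one may apply the theorem to $e^{-c_1s}X_s$, whose rates are $c_i-c_1$. We do not claim tightness for either extension.

## VII. Dimension-Free Entropy Bounds

The dimensional factor disappears if we measure size by entropy and average over time. For many independent copies of $X$, the volume per copy of the smallest high-probability set is $e^{h(X)}$ [21, Section 8.2]. Write $N(X)=e^{2h(X)/n}/(2\pi e)$ for the entropy power.

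**Lemma 4.** *Let $T$ be Lipschitz and $C^1$, with $\operatorname{sym}DT\succeq\alpha I_n$ for some $\alpha>0$. For every $X$ with a finite second moment,*
$$h(X)+\tfrac12\mathbb E\log\det\operatorname{sym}DT(X)\le\frac n2\log\frac{2\pi e\,\operatorname{Cov}(X,T(X))}{n}.$$

When $T$ is a gradient, this is an entropic form of the Blaschke–Santaló inequality [15], [22]. For general $T$, we view its graph as a spacelike submanifold. The closest result is a sharp volume estimate for spacelike graphs, which Chen, Li, Xi and Xu [23] prove using maximal submanifolds and apply to a many-body Santaló inequality. We need a Gaussian-weighted estimate for arbitrary laws, and obtain it from mean curvature flow.

**Theorem 3.** *Let Assumption 1 hold.*

*(i) For every trajectory of (3), every $t>0$ and every $\gamma>c_1$,*
$$\frac{\int_0^te^{-2\gamma s}N(X_s)\,ds}{\int_0^te^{-2\gamma s}\,ds}\le\frac{\sigma^2}2\prod_{i=1}^n(\gamma-c_i)^{-1/n}.$$

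*(ii) Suppose the system is time-invariant, has no input, and $c_1<0$. If $X$ has a stationary law with finite second moment, then*
$$h(X)\le\frac n2\log(\pi e\sigma^2)-\frac12\mathbb E\log\det\big(-\operatorname{sym}Df(X)\big)\le\frac12\sum_{i=1}^n\log\frac{\pi e\sigma^2}{|c_i|}.$$
*Equality holds for the stationary law of (6) with $u=0$.*

*Proof.* Put $T_s(x)=\gamma x-f(x,u_s,s)$ and $a_i=\gamma-c_i$. Let $\beta_1\le\dots\le\beta_n$ be the eigenvalues of $\operatorname{sym}DT_s(x)$. Their partial sums dominate those of $(a_i)$, so summation by parts gives
$$\sum_i\log(a_i/\beta_i)\le\sum_i(a_i-\beta_i)/\beta_i\le0.$$
Hence $\det\operatorname{sym}DT_s\ge\prod_ia_i$.

By Itô's formula and Lemma 4, $V_s=\operatorname{Var}X_s$ satisfies
$$\dot V_s-2\gamma V_s\le n\sigma^2-2\operatorname{Cov}(X_s,T_s(X_s))\le n\sigma^2-2nN(X_s)\prod_ia_i^{1/n}.$$
Multiply by $e^{-2\gamma s}$ and integrate, using $V_0=0$ and $V_t\ge0$. This proves (i).

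For (ii), take $\gamma=0$. Stationarity gives $\operatorname{Cov}(X,-f(X))\le n\sigma^2/2$, and Lemma 4 applies. The stationary law of (6) is Gaussian with variances $\sigma^2/(2|c_i|)$, which gives equality. ∎

## VIII. Conclusion

For non-expanding systems with a small initial set, the full list of contraction rates determines the worst-case volume of a PRS, up to a polynomial factor in the dimension per axis. Nonlinearity can bend this set, so that no convex set comes close, but it cannot enlarge it beyond that factor. Three questions remain open here: whether the factor can be made universal, whether the linear comparison holds over long horizons when $c_1>0$, and how to compute the set efficiently.

## Appendix

### A. Proof of Lemma 1

We may assume $\lambda_j>0$ and, after translations, $\mathbb EX=0$ and $T(0)=0$. Put
$$e(x)=\langle x,T(x)\rangle,\qquad p(x,x')=\langle x-x',T(x)-T(x')\rangle.$$
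Both functions are nonnegative. Write $D=\operatorname{Cov}(X,T(X))$ and $Q=\mathbb E\|X\|^4$. For an independent copy $X'$, we have $\mathbb Ee(X)=D$ and $\mathbb Ep(X,X')=2D$.

Let $\mathcal Z=\{\mathbb E[\chi(X)X]:|\chi|\le1\}$. This is a symmetric compact convex set with support function $\mathbb E|\langle\theta,X\rangle|$. We claim that
$$e(x)\le3D\qquad\text{for }x\in\tfrac14\mathcal Z. \tag{11}$$

Write $x=\frac14\mathbb E[\chi X]$ and put $w=1+\frac12(\chi-\mathbb E\chi)$. Then $0\le w\le2$, $\mathbb Ew=1$ and $\mathbb E[wX]=2x$. Set $\bar T=\mathbb E[wT(X)]$ and $\bar e=\mathbb E[w\,e(X)]\le2D$. Expanding $p$ gives
$$0\le\mathbb E[w\,p(x,X)]=\bar e-e(x)-\langle x,\bar T\rangle,$$
$$8D\ge\mathbb E[ww'p(X,X')]=2\bar e-4\langle x,\bar T\rangle.$$
Together these give $e(x)\le\bar e/2+2D$, which proves (11).

For a unit vector $\theta$ in the span of the top $j$ covariance eigenvectors, Hölder's inequality gives
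$$\mathbb E|\langle\theta,X\rangle|\ge\lambda_j^{3/2}Q^{-1/2}.$$
By John's theorem in the span of $\mathcal Z$, there is a centered ellipsoid with $\mathcal E\subseteq\mathcal Z\subseteq\sqrt n\,\mathcal E$. By the min–max principle, the $j$ longest semi-axes of $\mathcal E$ are at least $\lambda_j^{3/2}(nQ)^{-1/2}$. So $\frac14\mathcal Z$ contains a centered $j$-dimensional ball $B$ of radius $r=\lambda_j^{3/2}/(4\sqrt{nQ})$.

Let $P$ project onto the span of $B$. The divergence theorem in that span and (11) give
$$b_j|B|\le\int_B\operatorname{tr}(P\,DT)=\frac1r\int_{\partial B}e\le\frac{3jD}{r^2}|B|.$$
Substituting $r$ and using $j\le n$ finishes the proof. ∎

### B. Proof of Lemma 2

Let $\lambda_1\ge\dots\ge\lambda_n$ be the eigenvalues of $\Sigma_\tau$. By (1),
$$(\tau m(\tau))'=\sum_j\mathbb E\big[2\tau\lambda_j-\tau^2\lambda_j^2\big]\le\sum_j\min\{1,\,2\tau\,\mathbb E\lambda_j\}.$$
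Apply Lemma 1 to the conditional law of $X$ given $Y_\tau$. Taking expectations with Hölder's inequality and (2), we get
$$2\tau\,\mathbb E\lambda_j\le2\Big(\frac{48^2n^4\,\mathcal D(\tau)}{b_j}\Big)^{1/3}\le\frac{\mathcal D(\tau)}{2n\kappa}+74\sqrt{\frac{n^5\kappa}{b_j}}.$$
The last step is $3(xy^2)^{1/3}\le x+2y$, with $x=\mathcal D(\tau)/(2n\kappa)$ and $y=37\sqrt{n^5\kappa/b_j}$.

Thus $(\tau m)'\le S(\kappa)+\mathcal D/(2\kappa)$. Since $\tau m(\tau)\to0$ as $\tau\to0$,
$$m(\theta\tau)\le S(\kappa)+\frac1{2\kappa\theta}\int_0^\theta\mathcal D(\eta\tau)\,d\eta.$$
Average over $\theta$ and exchange the integrals:
$$\overline m(\tau)\le S(\kappa)+\frac1{2\kappa}\int_0^1\mathcal D(\eta\tau)(\eta^{-1/2}-1)\,d\eta\le S(\kappa)+\frac{\overline{\mathcal D}(\tau)}\kappa.\qquad∎$$

### C. Proof of Lemma 3

Since $I(U_s;U_s+Z)=h(U_s+Z)-h(Z)$, it suffices to bound entropy increments. Fix $s<s'$, put $\Delta=U_{s'}-U_s$, and let $e^{-\psi}$ be the density of $U_s+Z$. Direct differentiation gives
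$$\nabla\psi(y)=y-\mathbb E[U_s|U_s+Z=y],\qquad\nabla^2\psi\preceq I_n.$$
By Gibbs' inequality and Taylor's formula,
$$h(U_{s'}+Z)\le\mathbb E\psi(U_{s'}+Z)\le h(U_s+Z)+\mathbb E\langle U_s+Z-\hat U_s,\Delta\rangle+\tfrac12\mathbb E\|\Delta\|^2.$$
We have $\mathbb E\langle Z,\Delta\rangle=0$, and the martingale part of $\Delta$ is orthogonal to $U_s-\hat U_s$. So the middle term equals $\int_s^{s'}\mathbb E\langle U_s-\hat U_s,\beta_r\rangle\,dr$.

Sum over a partition of $[t_0,t]$ and let its mesh tend to zero. The quadratic terms converge to $\frac12\mathbb E\int\operatorname{tr}\Gamma\Gamma^{\mathsf T}ds$. By Bayes' formula, $\mathbb E[U_s|U_s+Z=y]$ is jointly continuous in $(s,y)$. Hence $U_s-\hat U_s$ is almost surely continuous in $s$. It is bounded in $L^4$ by (2), and therefore continuous in $L^2$. So the middle terms converge to the stated integral. ∎

### D. Proof of Lemma 4

We may assume $h(X)>-\infty$.

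*1) Change of variables.* Following Minty [24], put $a(x)=(x+T(x))/2$. This is a bi-Lipschitz $C^1$ diffeomorphism of $\mathbb R^n$. Define $\phi$ by $\phi(a(x))=(x-T(x))/2$. Then
$$\|a-a'\|^2-\|\phi(a)-\phi(a')\|^2=\langle x-x',T(x)-T(x')\rangle,$$
so $\phi$ has Lipschitz constant less than one.

Let $G_\phi=I_n-D\phi^{\mathsf T}D\phi$ and $A=a(X)$. We have
$$Da^{\mathsf T}G_\phi\,Da=\operatorname{sym}DT,\qquad\operatorname{Var}A-\operatorname{Var}\phi(A)=\operatorname{Cov}(X,T(X)).$$
Since $h(A)=h(X)+\mathbb E\log\det Da(X)$, it suffices to prove, for every $s>0$,
$$h(A)+\tfrac12\mathbb E\log\det G_\phi(A)\le\frac n2\log(4\pi s)+\frac{\operatorname{Var}A-\operatorname{Var}\phi(A)}{4s}. \tag{12}$$
The lemma is the case $s=\operatorname{Cov}(X,T(X))/(2n)$.

Mollify $\phi$ at scale $1/k$ and precompose it with $a\mapsto(k\sin(a_i/k))_i$. This does not increase its Lipschitz constant. The resulting maps and their derivatives converge pointwise to $\phi$ and $D\phi$. By dominated convergence, we may assume in (12) that $\phi$ is smooth and periodic.

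*2) The flow.* Equip $\mathbb R^n\times\mathbb R^n$ with the quadratic form $q(a,y)=\|a\|^2-\|y\|^2$. A graph is *spacelike* if $q$ is positive definite on its tangent spaces. The graph of $\phi$ is spacelike, with volume element $\sqrt{\det G_\phi}\,da$.

We use [25, Theorem 1.1(1)] for a flat torus and a Euclidean target. It states that the mean curvature flow of a smooth spacelike graph over the torus exists smoothly for all time and remains a spacelike graph. Let $\mathcal M_r$, the graph of $\phi_r$, be this flow lifted to $\mathbb R^n$, with $\phi_0=\phi$. By compactness, all derivatives of $\phi_r$ are bounded on $[0,s]$, and $\sup\|D\phi_r\|<1$ there.

Put $a_0=\mathbb EA$, $z_0=(a_0,\phi_s(a_0))$ and $\theta=s-r$. For $r<s$, define on $\mathcal M_r$
$$\Phi_r(z)=(4\pi\theta)^{-n/2}\exp\big(-q(z-z_0)/(4\theta)\big).$$
There are constants $\eta,\eta'>0$, depending on the flow, such that
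$$q\big((a,\phi_r(a))-z_0\big)\ge\eta\|a-a_0\|^2-\eta'\theta^2. \tag{13}$$
This justifies differentiation under the integral and integration by parts below.

*3) Monotonicity.* We repeat Huisken's computation [26] in this signature. Let $\vec H$ be the mean curvature vector and $w=z-z_0$. The volume element grows at rate $-q(\vec H)$, and
$$\frac{\partial_r\Phi_r}{\Phi_r}=\frac n{2\theta}-\frac{q(w)}{4\theta^2}-\frac{\langle w,\vec H\rangle_q}{2\theta},\qquad\frac{\Delta_{\mathcal M_r}\Phi_r}{\Phi_r}=\frac{q(w)-q(w^\perp)}{4\theta^2}-\frac{n+\langle w,\vec H\rangle_q}{2\theta}.$$
Since $q$ is negative definite on normal spaces,
$$\frac d{dr}\int_{\mathcal M_r}\Phi_r=-\int_{\mathcal M_r}q\Big(\vec H+\frac{w^\perp}{2\theta}\Big)\Phi_r\ge0.$$

Substitute $a=a_0+\sqrt\theta\,y$ and let $r\uparrow s$. By (13) and dominated convergence, $\int_{\mathcal M_r}\Phi_r$ tends to
$$(4\pi)^{-n/2}\sqrt{\det G}\int e^{-y^{\mathsf T}Gy/4}dy=1,\qquad G=G_{\phi_s}(a_0).$$
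Therefore $\int\Phi_0(a,\phi(a))\sqrt{\det G_\phi(a)}\,da\le1$.

*4) Conclusion.* Gibbs' inequality with this sub-probability density gives
$$h(A)+\tfrac12\mathbb E\log\det G_\phi(A)\le\frac n2\log(4\pi s)+\frac{\operatorname{Var}A-\mathbb E\|\phi(A)-\phi_s(a_0)\|^2}{4s}.$$
The last expectation is at least $\operatorname{Var}\phi(A)$, which proves (12). ∎
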